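# The Worst-Case Cost of the Likelihood in Sensor Networks with Censored and Lost Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ sensors that observe delayed copies of a target signal during $w$ time blocks and report band energies to a fusion center. Weak reports are censored, and some of the others are lost. In the Gaussian model of Hössjer, Nyberg, Petrovic, Sjöberg and Öberg, the likelihood is a sum of up to $2^{Nw}$ orthant integrals, which they replace by a Naive Bayes approximation. We determine how fast the likelihood itself can be evaluated. There are two main results: 1) For a fixed number of bands, bounded signal-to-noise ratios, slowly varying delays of at most $w$ blocks and polynomially bounded inputs, a randomized algorithm attains any fixed relative error in time $\exp\{\min(w,\sqrt N)\,\mathrm{polylog}(Nw)\}$. 2) Under the randomized Exponential Time Hypothesis, when $w$ is any fixed rational power of $N$, the power of $N$ in this exponent cannot be lowered. This holds for a resting target, one band, equal signal-to-noise ratios, and any fixed censoring and loss rates strictly between 0 and 1. Under these assumptions the worst-case cost for $n=Nw$ reports is $\exp(n^{1/3+o(1)})$, whereas it is polynomial if either censoring or loss is absent. The lower bound concerns worst-case data, not typical data.

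**Key words:** Bayesian detection, censoring, computational complexity, Exponential Time Hypothesis, missing data, sensor network.

## 1 INTRODUCTION

A wireless sensor saves energy by staying silent when its data are uninformative. Such **censoring** is well understood when sensors are conditionally independent ([1], [15]), since the likelihood then factorizes. A random signal heard by several sensors destroys this independence.

Our starting point is the underwater surveillance model of [10]. Each sensor reduces its data to band energies over time blocks, and two reports are correlated in proportion to the overlap of their delayed blocks. A report can be missing for two reasons:

a) Its energy was below a threshold, and it was never sent.

b) It was sent, but the channel lost it.

The fusion center cannot tell a) from b), so the likelihood sums over both explanations of every silence. In [10] this sum is regarded as intractable, and it is avoided either by switching off censoring or by ignoring the correlations. We ask what it costs to do neither.

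Several lines of work are related. The *design* of optimal local decision rules is NP-hard [17], but here the rules are fixed. Likelihoods with censoring alone are Gaussian orthant integrals. They can be approximated in polynomial time because they are log-concave ([2], [13]), and practical methods are given in [4] and [5]. Log-concavity fails when a) and b) are combined.

For Ising models, the algorithm of [12] conditions on the few directions that cause multimodality, and hardness is known for planar graphs [3] and under spectral constraints [8]. These hardness proofs choose the interaction matrix to encode a graph. That freedom is absent here, since the covariance is one fixed triangular kernel on the time axis. To our knowledge, neither a subexponential algorithm nor a hardness result was known for this likelihood.

Our first contribution is an algorithm whose exponent is $\min(w,\sqrt N)$, up to logarithms. Conditioning in the spirit of [12] restores log-concavity, but it requires about $w\sqrt N$ variables. We show that only about $\sqrt N$ of them need to be remembered at a time.

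Our second and main contribution is a matching lower bound. Apart from its size, the network in the reduction does not depend on the encoded problem. The problem is written entirely into the reported values and the pattern of silences. The chief obstacle is that the reports interact at long range, and we construct data for which these interactions cancel to any prescribed order.

Section 2 describes the model, Section 3 states and explains the results, and Section 4 discusses their scope. The proofs are given in the appendices.

## 2 STOCHASTIC MODEL

### 2.1 Feature Vectors

Let $i=(j,q)$ index the report of Sensor $j$ from time block $q$, so that there are $n=Nw$ reports. Report $i$ consists of energies $Y_{i1},\dots,Y_{iM}$ in $M$ bands, where $M$ is fixed. The target parameter $\boldsymbol\theta$ determines attenuations $a_i$, delays $d_{jq}$ in block units, and band powers $\xi_m$. The noise powers are $\eta_{jm}>0$. Put $t_i=q-d_{jq}$ and $\rho(d)=(1-|d|)_+$.

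We use the limit model (21), (22), (26) of [10]. The energies are jointly Gaussian and independent across bands, with means $\mu_{im}=a_i^2\xi_m+\eta_{jm}$ and

$$
\mathrm{Var}(Y_{im})=\kappa_m\mu_{im}^2,\qquad
\mathrm{Cov}(Y_{im},Y_{i'm})=\kappa_m a_i^2a_{i'}^2\xi_m^2\,\rho(t_i-t_{i'}),\quad i\ne i'. \tag{1}
$$

Here $\kappa_m=2\pi/(|\Omega_m|r)$, for a band $\Omega_m$ and $r$ samples per block.

When each delay is constant in $q$, as in the limit (C.16) of [10], this is exactly their covariance matrix. We also allow varying delays, applying (1) within sensors as well, provided that

$$
0\le d_{jq}\le w,\qquad |d_{j,q+1}-d_{jq}|\le 1/2. \tag{2}
$$

### 2.2 Missing Data

Report $i$ is sent if $Y_{i\cdot}=\sum_mY_{im}\ge\lambda_j$. The threshold is set so that this has probability $p$ when no target is present. A sent report is **received** with known probability $P_i$, independently of everything else. All other reports are called **silent**. If $f_{\boldsymbol\theta}$ is the Gaussian density of all energies, the likelihood is

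$$
L(\boldsymbol\theta)=\prod_{i\text{ received}}P_i\int f_{\boldsymbol\theta}(\boldsymbol Y)\prod_{i\text{ silent}}\left(1-P_i1_{\{Y_{i\cdot}\ge\lambda_j\}}\right)d\boldsymbol Y^{\rm silent}. \tag{3}
$$

Splitting each integration at its threshold gives the sum (36) of [10].

### 2.3 Brownian Representation

Let $B$ be a standard Brownian motion in $\mathbb R^M$ and $G(t)=B(t+1)-B(t)$. Each component of $G$ has covariance function $\rho$. Introduce the **signal-to-noise ratios** $s_{im}=a_i^2\xi_m/\eta_{jm}$, and put

$$
\sigma_{im}=\frac{s_{im}}{\sqrt{1+2s_{im}}},\qquad v_{im}^2=\kappa_m\eta_{jm}^2(1+2s_{im}),\qquad v_i^2=\sum_mv_{im}^2 .
$$

By (1), the standardized energies $y_{im}=(Y_{im}-\mu_{im})/v_{im}$ are distributed as $\sigma_{im}G_m(t_i)$ plus independent standard normal errors. Conditioning on $B$, we find that $L(\boldsymbol\theta)$ is an explicit factor times

$$
Z=E\exp\Big(-\sum_iu_i(G(t_i))\Big), \tag{4}
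$$

where

$$
u_i(g)=\begin{cases}\frac12\sum_m(y_{im}-\sigma_{im}g_m)^2,& i\text{ received},\\[2pt] W_{P_i}\big(x_i+\sum_m\sigma_{im}g_mv_{im}/v_i\big),& i\text{ silent}.\end{cases}
$$

Here $x_i=(\sum_m\mu_{im}-\lambda_j)/v_i$ and $W_P(x)=-\log(1-P\Phi(x))$, with $\Phi$ the standard normal distribution function. All $u_i$ are nonnegative.

If $p=1$, the silent terms are constants and (4) is a Gaussian integral. If all $P_i=1$, every $u_i$ is convex, and (4) can be approximated in randomized polynomial time by [13]. For $0<P<1$, however, $W_P$ is a bounded smooth step, which is not convex.

## 3 COMPLEXITY OF THE LIKELIHOOD

### 3.1 Upper Bound

Let $\bar s=\max s_{im}$. Let $R\ge2$ be an upper bound for $\bar s$, all $|x_i|$, all received $|y_{im}|$, and all $1/(1-P_i)$ with $P_i<1$.

**Theorem 1** *Assume (1), (2) and $0<p<1$, with $M$ fixed. Let $0<\varepsilon<1/2$ and $\ell=\log(nR/\varepsilon)$. A randomized algorithm computes $L(\boldsymbol\theta)$ with relative error at most $\varepsilon$, with probability at least $3/4$, in time*

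$$
\exp\Big(O\big(\min\{w\ell,\ (1+\bar s\sqrt N)\,\ell^3\}\big)\Big).
$$

The proof is in Appendix A. In particular, a window of fixed length gives polynomial time for any number of sensors.

The square root has a simple origin. Suppose we condition on about $K$ values of $B$ per time block. Each remaining Brownian bridge has variance of order $1/K$ and affects about $N/K$ reports. These reports are too weak to destroy log-concavity once $K^2$ is large compared with $\bar s^2N$.

### 3.2 Lower Bound

The **randomized Exponential Time Hypothesis** (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $k$ variables in time $2^{ck}$. By the sparsification lemma [11], it also excludes time $2^{o(k)}$ for formulas with $k$ clauses.

**Theorem 2** *Fix rational numbers $\gamma,s>0$ and $p,P\in(0,1)$, and fix $r$ and a single frequency band. Consider the instances in which $w=\lceil N^\gamma\rceil$, $R\le N$, the target is at rest, all delays are less than one block, all signal-to-noise ratios equal $s$, and $P_i=P$ except for the fusion center's own reports, which have $P_i=1$.*

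*It is NP-hard to approximate $L(\boldsymbol\theta)$ within a factor 2 on these instances. Under rETH, there is no $\varepsilon>0$ for which a randomized algorithm does so, with probability at least $3/4$, in time*

$$
\exp\big(O(N^{\min(\gamma,1/2)-\varepsilon})\big).
$$

*The same conclusions hold for computing the Bayes decision between no target and the simple alternative $\boldsymbol\theta$, when the ratio of the two error costs is part of the input.*

Since $\min(w,\sqrt N)\le(Nw)^{1/3}$, with equality at $w=\sqrt N$, the two theorems give the following.

**Corollary 1** *Assume (1) and (2), with $M$ fixed, $\bar s$ bounded and $R$ polynomial in $n=Nw$. Then $L(\boldsymbol\theta)$ can be approximated within a factor 2 in randomized time $\exp(O(n^{1/3}\log^3n))$. Under rETH this is impossible in time $\exp(O(n^{1/3-\varepsilon}))$, for every $\varepsilon>0$.*

### 3.3 Outline of the Construction

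Divide the sensors into $K$ groups with equally spaced delays. The relevant values of $B$ then form a lattice, with one column per group and one row per time block. The Brownian density acts as a spring on each horizontal edge, and the reports act on the vertical edges. Received reports give a quadratic potential and silent reports give a step, so together they can form a double well.

We use these wells to encode an independent set problem, as in the planar reduction of [3]. A single well disturbs the whole lattice. We therefore lock wells together in **tiles**, whose first $2m$ vertical moments vanish for a large constant $m$. If vertical edges are $\Lambda$ times stiffer than horizontal ones, the interaction between distant tiles is then $O(\Lambda^{-m})$.

Stiffness costs sensors, about $K^2\Lambda$ in all. The vanishing moments let us take $\Lambda=K^{2/m}$, so that $N$ is only slightly larger than $K^2$. This is what makes the lower bound match Theorem 1. The details are in Appendices B–D.

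## 4 CONCLUSIONS

Under rETH we have identified the power of $N$ that governs the worst-case cost of the likelihood in [10]. The sum over all explanations of the silences can be avoided, and its exponent $Nw$ reduced to essentially $\min(w,\sqrt N)$. No smaller power is possible. The difficulty requires both kinds of missing data, but an arbitrarily small fixed loss probability is enough to cause it.

The results have some limitations. They concern the Gaussian limit model and one parameter value at a time. Theorem 1 is an asymptotic bound rather than a practical procedure. The data in Theorem 2 are possible outputs of the protocol, but they are chosen adversarially, so the theorem says nothing about the risk of Naive Bayes. It remains open whether the likelihood is easier for data drawn from the model.

## APPENDICES

## A Proof of Theorem 1

Call a quantity **moderate** if it is at most $e^{O(\ell)}$. We use the following consequence of [2] and [13]. Suppose that $V$ is convex on $\mathbb R^d$, can be evaluated, and satisfies $|x|^2/C-C\le V(x)\le C|x|^2+C$. Then $\int e^{-V}$ can be estimated with relative error $\varepsilon'$ and failure probability $\delta'$ in time polynomial in $d$, $C$, $1/\varepsilon'$ and $\log(1/\delta')$.

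**Curvature.** Let $\varphi=\Phi'$. For $P\le1-1/R$ we have

$$
W_P''=(W_P')^2-xW_P',\qquad 0\le W_P'(x)\le\min\{1+|x|,\,R\varphi(x)\}.
$$

Using the first bound for $|x|\le2\sqrt{\log R}$ and the second elsewhere gives $|W_P''|=O(\ell)$. Also $0\le W_1''\le1$. Hence $\|\nabla^2u_i\|\le\Gamma$ with $\Gamma=O(\bar s^2\ell)$. The values $u_i(0)$ and $|\nabla u_i(0)|$ are moderate.

**Discretization.** By (2), the $2n$ **endpoints** $t_i,t_i+1$ lie in an interval of length $O(w)$ with integer ends. Start $B$ at its left end, and divide the interval into **cells** by a moderate number of **knots**. Then $B$ is the linear interpolation of its knot values plus independent bridges on the cells.

Jensen's inequality gives $Z\ge e^{-R_0}$ with $R_0$ moderate. For a moderate $R_1$, the probability that some increment between knots, or some bridge, exceeds $R_1$ in size is at most $\varepsilon e^{-R_0}/100$. Outside this event, $\sum u_i$ has a moderate Lipschitz constant as a function of the increments.

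The integrand in (4) is at most 1. We may therefore clip the increments at $R_1$ and round them to a grid of moderate size, changing $Z$ by a relative amount of at most $\varepsilon/10$. The increments remain independent, and each knot value now has a moderate number of possibilities.

**The first bound.** We fold the time axis, as Shepp [16] did for the same process. Take as knots all points whose fractional part is zero or equals that of some $t_i$. Arrange them in at most $n+1$ columns according to fractional part. Each column contains $O(w)$ knots.

Each $u_i$ involves two knots in one column, and the increments link cyclically consecutive columns. The discretized $Z$ is thus the trace of a product of at most $n+1$ matrices of size $e^{O(w\ell)}$.

**Conditional convexity.** For the second bound put $K=\lceil1+2\sqrt{\Gamma N}\rceil$. Take as knots the multiples of $1/K$ and every $\lceil N/K\rceil$th endpoint in sorted order. Each open cell has length at most $1/K$ and contains at most $N/K$ endpoints, counted with multiplicity. By (2), a unit interval contains at most $6N$ endpoints, and hence $O(K)$ knots.

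Fix the knot values. Then $G(t_i)=c_i+(A_i^+-A_i^-)X$, where $X$ is a standard normal vector of dimension at most $2Mn$, with one block of coordinates per cell. Each $A_i^\pm$ gives the bridge at one endpoint. It acts on one block, and $\|A_i^\pm\|^2\le1/(4K)$. For weights $\vartheta_i\in[0,1]$ put

$$
V(X)=\tfrac12|X|^2+\sum_i\vartheta_iu_i\big(c_i+(A_i^+-A_i^-)X\big).
$$

Following the exponential weight method of [6], fix a time $t$ and let $\omega$ multiply the block of each cell by $2^{-\mathrm{dist}(\text{cell},t)}$. The weights of the two cells used by one report differ by a factor of at most 4. For any vector $x$,

$$
\sum_i\big(|A_i^+x|+|A_i^-x|\big)\big(|A_i^+\omega^2x|+|A_i^-\omega^2x|\big)\le8\sum_{i,\pm}|A_i^\pm\omega x|^2\le\frac{2N}{K^2}|\omega x|^2 .
$$

Since $2\Gamma N/K^2\le1/2$, it follows that

$$
\langle\nabla V(X)-\nabla V(X'),\,\omega^2(X-X')\rangle\ge\tfrac12|\omega(X-X')|^2. \tag{A.1}
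$$

The same holds with $\omega$ equal to the identity. Thus $V$ is strongly convex. As $|\nabla V(0)|$ is moderate, so is $E|X|^2$ under the density proportional to $e^{-V}$.

**Locality.** Number the reports by increasing $t_i$. Let $Z_i$ be the expectation of $\exp(-\sum_{i'\le i}u_{i'})$ given the knot values, with $Z_0=1$. Then

$$
f_i:=\log(Z_{i-1}/Z_i)=\int_0^1E_\vartheta u_i\,d\vartheta, \tag{A.2}
$$

where $E_\vartheta$ refers to the potential $V$ with weights 1 before $i$, $\vartheta$ at $i$, and 0 after $i$. Define $f_i'$ and $V'$ in the same way, but omit the reports with $t_{i'}<t_i-D$. This truncation resembles that of [18], and we now bound its error.

Run the Langevin diffusions $X$ and $X'$, with drifts $-\nabla V$ and $-\nabla V'$, from their stationary laws and with the same driving noise. Center $\omega$ at $t_i$ and write $\Delta=X-X'$. By (A.1), the time derivative of $|\omega\Delta|^2$ is at most

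$$
-\tfrac12|\omega\Delta|^2+2\,|\omega\nabla(V-V')(X')|^2 .
$$

The omitted reports use cells of weight at most $2^{2-D}$. Hence the upper limit of $E|\omega\Delta|^2$ for large times is at most $4^{-D}e^{O(\ell)}$.

The cells used by report $i$ have weight at least $1/2$. The Cauchy–Schwarz inequality and (A.2) now give $|f_i-f_i'|\le2^{-D}e^{O(\ell)}$, uniformly in the discretized knot values. This is at most $\varepsilon/(10n)$ for some $D=O(\ell)$.

**Summation.** Each $f_i'$ depends on $O(KD)$ consecutive knot values, and $e^{f_i'}$ is a ratio of two log-concave integrals. Tabulate all $f_i'$ to accuracy $\varepsilon/(10n)$, with total failure probability at most $1/4$. Then sum $\exp(-\sum f_i')$ against the law of the knot values by dynamic programming, remembering $O(KD)$ knots at a time. Both steps take time $e^{O(KD\ell)}$, which gives the second bound. □

## B A Hard Problem on a Chessboard

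A **board** is a set of black squares of a chessboard, called **tiles**. The horizontal rows of squares are **layers**, and the lines between layers are **seams**. Two tiles are **neighbors** if they share a corner. Each tile is either **ordinary** or a **relay**. A board is **admissible** if no two relays are neighbors, and every set of tiles connected through corners on a single seam has at most three members.

An **assignment** gives each tile $I$ a sign $S_I=\pm1$. Its top literal is $S_I^\uparrow=S_I$. Its bottom literal $S_I^\downarrow$ is $S_I$ for an ordinary tile and $-S_I$ for a relay. Neighbors $I$ and $I'$, with $I$ below $I'$, **conflict** if $S_I^\uparrow=S_{I'}^\downarrow=1$. Let $\alpha$ be the largest number of positive ordinary tiles in a conflict-free assignment.

On an admissible board, any conflict can be removed by making an ordinary tile negative, and this creates no new conflict. Hence, for any numbers $J_{II'}\ge1/4$, the cost

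$$
\mathcal C(S)=\sum_{\substack{I,I'\text{ neighbors}\\ I\text{ below }I'}}J_{II'}(1+S_I^\uparrow)(1+S_{I'}^\downarrow)-\sum_{I\text{ ordinary}}\frac{1+S_I}2 \tag{B.1}
$$

has minimum $-\alpha$, attained at a conflict-free assignment.

**Proposition 1** *There are $\delta>0$ and a polynomial-time reduction that maps a 3-SAT formula with $k_0$ clauses to an integer $\alpha_0$ and an admissible board of even side $K_0=k_0(\log k_0)^{O(1)}$. If the formula is satisfiable then $\alpha\ge\alpha_0$, and otherwise $\alpha\le\alpha_0-\delta K_0$.*

**Proof.** The quasi-linear PCP theorem [7] and the linear-size reductions of [14] give a bounded-degree graph with $k_1=k_0(\log k_0)^{O(1)}$ vertices. Its independence number is at least a known value if the formula is satisfiable, and is smaller than that value by $\Omega(k_1)$ otherwise.

We use three standard operations, each of which increases the independence number by a known amount:

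1. Replace a vertex by a path on three vertices, and divide its edges between the two ends. This adds 1.
2. Replace a crossing of two edges by the fixed planar gadget of [9]. This adds a constant.
3. Insert two new vertices in an edge. This adds 1.

Use the first operation to reduce all degrees to at most 3. Draw the graph in an $O(k_1)\times O(k_1)$ grid, with the vertices on a line and a separate row for each edge. Enlarge the grid by a constant factor and replace each crossing by a fixed drawing of the gadget, whose degrees have also been reduced to 3. This gives a crossing-free drawing with grid paths as edges.

Now double the grid and turn it through 45 degrees. The occupied grid points become tiles, and they are neighbors exactly when they are consecutive on a path. Each path has an odd number of interior points. On each path, make one of the midpoints created by doubling a relay.

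A relay has one upper and one lower neighbor, and its only effect is to forbid both from being positive. It therefore acts as an edge, and $\alpha$ is the independence number of a graph obtained by the third operation. The gap $\Omega(k_1)$ is preserved.

Midpoints are never neighbors. A tile with two neighbors on one seam is a point of the undoubled grid, and two such points are never neighbors either. Thus the board is admissible. □

## C An Elastic Model of the Board

From now on there is only one band, and $m\ge2$ denotes a fixed integer. We choose a large even constant $T$ depending on $m$, then a large constant $Q$, and finally let $K\to\infty$. Put $\Lambda=K^{2/m}$. Constants in $O(\cdot)$ may depend on $m$, $T$ and $Q$.

### C.1 Lattice and Tiles

The **sites** are $(q,k)$ with $0\le q\le w$ and $1\le k\le K$. For $q\ge1$, the **edge** $e=(q,k)$ joins sites $(q-1,k)$ and $(q,k)$. Define

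$$
D_1b(q,k)=b(q,k)-b(q-1,k),\qquad D_2b(q,k)=b(q,k+1)-b(q,k),
$$

and put $\Delta_1=D_1D_1^*$ and $\Delta_2=D_2^*D_2$. On edge functions, $\Delta_1\psi(q)=2\psi(q)-\psi(q-1)-\psi(q+1)$. Operators with different subscripts commute, and all norms are Euclidean.

Place an admissible board on the lattice, with an empty border two squares wide. Each square has $m+1$ columns, and the seams are site rows at distance $T$. To describe a tile, number the rows so that its seams are 0 and $T$. In each of its columns the tile owns these **active** edges:

- a bottom **tip** in edge row 0;
- a top **tip** in edge row $T+1$;
- a **core** in edge rows $T/2-2m+1,\dots,T/2+2m$.

Edges owned by no tile are **plain**.

Choose a vector $g^\circ$ on the $4m$ core rows that is orthogonal to all polynomials of degree less than $2m$ and satisfies

$$
\Big|\sum_q\pm g^\circ(q)\Big|\ge1\quad\text{for every non-constant choice of signs}. \tag{C.1}
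$$

A non-constant sign vector takes one value at least $2m$ times, so it is not such a polynomial. A generic vector in the orthogonal complement, suitably scaled, therefore satisfies (C.1). It can be chosen independently of $T$, and (C.1) implies $|g^\circ(q)|\ge1/2$.

The **profile** of a tile is $g=Qg^\circ+g'$. Here $g'(T+1)=-1$, while $g'(0)=-1$ for an ordinary tile and $g'(0)=1$ for a relay. The remaining entries of $g'$ lie in the core, and are chosen to make $g'$ orthogonal to the same polynomials. Thus $S_Ig$ at a tip is minus the corresponding literal.

The generating polynomial of $g$ has a zero of order $2m$ at 1. Hence $g=\Delta_1^m\chi$, with $\chi$ supported in rows $m,\dots,T+1-m$. The vector $\psi^\circ=\Delta_1^{m-1}\chi$ is supported in rows $1,\dots,T$, with $\psi^\circ(1)=-g(0)$ and $\psi^\circ(T)=-g(T+1)$. The vector $b^\circ=D_1^*\psi^\circ$ is supported in site rows $0,\dots,T$, and

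$$
D_1b^\circ=g,\qquad\sum_qb^\circ(q)=0,\qquad|b^\circ(0)|=|b^\circ(T)|=1. \tag{C.2}
$$

Put $E_I=|b^\circ|^2$. As $Q\to\infty$, $E_I/Q^2$ tends to a number $E^\circ>0$ that does not depend on $T$. We take $T\ge\max(12m,27E^\circ,2400)$.

Let $g_I$ and $\chi_I$ equal $g$ and $\chi$ in the columns of $I$, and zero elsewhere. Define

$$
\psi_I=\sum_{j=0}^{m-1}(-\Delta_2/\Lambda)^j\Delta_1^{m-1-j}\chi_I,\qquad b_I=D_1^*\psi_I,\qquad f_I=-\Delta_2\psi_I .
$$

We think of $b_I$ as a displacement and of $f_I$ as the force in the edges. Commutation and a telescoping sum give

$$
\Delta_2b_I+D_1^*f_I=0,\qquad D_1b_I=g_I+f_I/\Lambda-(-\Delta_2/\Lambda)^m\chi_I. \tag{C.3}
$$

All these functions vanish more than $m$ columns away from $I$. The last term of (C.3) is supported in rows $2,\dots,T-1$, and $f_I$ is supported in rows $1,\dots,T$. Among active edges, $f_I$ can therefore be nonzero only on the core of $I$ and on the facing tips of its neighbors.

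On the nearest facing tip of a neighbor, $S_If_I$ equals the literal of $I$ at that seam, up to $O(1/\Lambda)$. On the other facing tips it is $O(1/\Lambda)$. Both facts follow from the term $j=0$ of $\psi_I$.

### C.2 The Energy

Put $\Lambda_e=\Lambda$ on tips and plain edges. On core edges allow any $\Lambda_e\ge c_1\Lambda$, where $0<c_1\le1/2$ is a constant. For an active edge of $I$ put

$$
a_e=D_1b_I(e)-f_I(e)/\Lambda_e=g_I(e)+O(1/\Lambda).
$$

This equals $g_I(e)$ on tips. Put $a_e=0$ on plain edges, and let

$$
U(t)=\tfrac\Lambda2t^2-\tfrac\Lambda4\min(t+1,0)^2 .
$$

Give each active edge its own sign $S_e$, and define

$$
\mathcal E(b,S)=\tfrac12|D_2b|^2+\sum_{e\text{ plain}}U(D_1b(e))+\sum_{e\text{ active}}\Big\{\tfrac{\Lambda_e}2\big(D_1b(e)-S_ea_e\big)^2+h_eS_e\Big\}. \tag{C.4}
$$

The numbers $h_e$ are specified below. Write $\mathcal E_0$ for (C.4) without the terms $h_eS_e$.

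Suppose that $S_e=S_I\in\{-1,0,1\}$ on each tile $I$. Put $b^S=\sum S_Ib_I$ and $f^S=\sum S_If_I$. By (C.3),

$$
D_1b^S(e)-S_ea_e=f^S(e)/\Lambda_e+O(\Lambda^{-m}), \tag{C.5}
$$

with no error on active edges. Also $|D_2b^S|^2=-\langle f^S,D_1b^S\rangle$. Since $Kw\Lambda^{-m}=w/K$, we obtain

$$
\begin{aligned}
\mathcal E_0(b^S,S)&=-\tfrac12\sum_{e\text{ active}}f^S(e)S_ea_e+O(w/K)\\
&=\sum_IS_I^2E_I'+\sum J_{II'}S_I^\uparrow S_{I'}^\downarrow+O(w/K).
\end{aligned} \tag{C.6}
$$

The last sum is over the same pairs as in (B.1). The coefficients satisfy $E_I'=E_I+O(1/\Lambda)$ and $J_{II'}=1+O(1/\Lambda)$, and $J_{II'}$ does not depend on the core stiffnesses.

Consider a tip $e$ of $I$ and a conflict-free assignment with $S_Ia_e=-1$. The literal of $I$ at that seam is positive, which determines the signs of its neighbors there. So $f^S(e)$ has a value $f_e^-$ that is the same for all such assignments. Put

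$$
h_e=a_ef_e^-\quad\text{on tips}. \tag{C.7}
$$

On the core of each tile put $h_e=0$, except at one edge. There we choose $h_e$ so that the sum of all $h_e$ on the tile is the linear coefficient of $S_I$ in (B.1). The $h_e$ do not depend on the core stiffnesses, and $\sum|h_e|\le15$ on each tile for large $K$. For every assignment we now have

$$
\mathcal E(b^S,S)=E_*+\mathcal C(S)+O(w/K), \tag{C.8}
$$

with an explicit constant $E_*$.

**Proposition 2** *For every $b$ and all signs $S_e=\pm1$, we have $\mathcal E(b,S)\ge E_*-\alpha-O(w/K)$.*

The proof uses the following lemma, which shows that unequal signs within a tile are expensive.

**Lemma 1** *Let $\mathcal U$ be the set of tiles on which $S_e$ is not constant. Let $g^{\mathcal U}$ equal $S_eg_I(e)$ on their active edges and zero elsewhere. If $\lambda$ is large enough in terms of $m,T,Q$, then for every $b$,*

$$
\tfrac12|D_2b|^2+\lambda|D_1b-g^{\mathcal U}|^2\ge\sum_{I\in\mathcal U}(E_I-5+T/48).
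$$

**Proof.** Put $u=D_2b$ and $\varrho=D_1u-D_2g^{\mathcal U}$, so that $|\varrho|^2\le4|D_1b-g^{\mathcal U}|^2$. The function $u$ lives on the gaps between adjacent columns. A **segment** is the part of one gap in site rows $1,\dots,T-1$ of one layer. It borders at most one tile.

On each segment, let $\tilde u$ agree with $u$ in the lowest row and have increments $D_2g^{\mathcal U}$. Summed over segments, $|u-\tilde u|^2\le T^2|\varrho|^2$. For $0<\vartheta<1$ we also have $|u|^2\ge(1-\vartheta)|\tilde u|^2-|u-\tilde u|^2/\vartheta$. Taking $\vartheta$ small and then $\lambda$ large, it suffices to prove

$$
\tfrac12|\tilde u|^2+T^2|\varrho|^2\ge\sum_{I\in\mathcal U}(E_I-4+T/48). \tag{C.9}
$$

If $\tilde u=\pm b^\circ+c$ on a segment, then by (C.2) this segment contributes at least

$$
\tfrac12E_I-1-2|c|+\tfrac12(T-1)c^2\ \ge\ \tfrac12E_I-2+\tfrac14Tc^2. \tag{C.10}
$$

We distinguish three types of tiles in $\mathcal U$.

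*Type A: some column has non-constant core signs.* Consider the gap to the left of the leftmost such column. By (C.1), $\tilde u$ changes across the core by at least $Q$ minus a constant independent of $Q$. It is constant on at least $T/3$ rows on each side of the core. For large $Q$ the segment contributes at least $TQ^2/13\ge2E_I\ge E_I+T$.

*Type B: the core signs are constant in each column, but differ between columns.* The two outer segments have the form in (C.10), and some inner segment has twice that form. Together they contribute at least $3E_I-12\ge E_I+T$.

*Type C: all core signs agree, and some tip has the opposite sign.* Call such a tip wrong. On the two outer segments $\tilde u=\pm b^\circ+c$, and on the inner ones $\tilde u=c$.

Call a segment regular if it borders no tile of type A or B. On a regular segment $\tilde u$ is either $c$ or $\pm b^\circ+c$, and we call $c$ its offset. If $n_{AB}$ counts the tiles of types A and B, we have shown that

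$$
\tfrac12|\tilde u|^2\ge\sum_{I\in\mathcal U}(E_I-4)+Tn_{AB}+\frac T4\sum_{\text{regular}}c^2. \tag{C.11}
$$

For each tile $I$ of type C, choose a seam at which it has a wrong tip. Consider the cluster of tiles of $\mathcal U$ connected to $I$ along this seam. It has at most three members. If one is of type A or B, charge $I$ to that tile. Such a tile is charged by at most four others, so its surplus $T$ is enough for all five.

Otherwise take the leftmost column of the cluster with a wrong tip at this seam, and the gap to its left. The segments of this gap just below and above the seam are regular. Let their offsets be $c$ and $c'$. Exactly one of the two adjacent columns has a wrong tip at the seam. Therefore

$$
c'-c=\pm2+\sum\varrho,
$$

where the sum is over the $T$ edge rows between the lowest rows of the two segments. If $|\sum\varrho|\ge1$, these rows contribute at least $T$ to $T^2|\varrho|^2$. If not, then $T(c^2+c'^2)/4\ge T/8$.

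Each pair of a gap and a seam is chosen by at most three tiles, and each segment belongs to at most two such pairs. Every remaining tile thus receives at least $T/48$. With (C.11), this proves (C.9). □

**Proof of Proposition 2.** Let $\bar S$ equal $S$ outside $\mathcal U$ and zero on $\mathcal U$, and write $b=b^{\bar S}+b'$. Let $a^{\mathcal U}$ equal $S_ea_e$ on the active edges of $\mathcal U$ and zero elsewhere. In passing from $(b^{\bar S},\bar S)$ to $(b,S)$, the arguments of the edge potentials in (C.4) change by $x=D_1b'-a^{\mathcal U}$.

Each potential is $c_1\Lambda$-strongly convex. By (C.5), its derivative at the original argument is $f^{\bar S}(e)+O(\Lambda^{1-m})$. It therefore increases by at least

$$
f^{\bar S}(e)x_e+\tfrac14c_1\Lambda x_e^2-O(\Lambda^{1-2m}).
$$

On adding the change in $\frac12|D_2b|^2$, the terms linear in $b'$ cancel by (C.3). Hence

$$
\mathcal E_0(b,S)\ge\mathcal E_0(b^{\bar S},\bar S)-\langle f^{\bar S},a^{\mathcal U}\rangle+\tfrac12|D_2b'|^2+\tfrac14c_1\Lambda|x|^2-O(w/K).
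$$

A tile has at most four neighbors, so $|\langle f^{\bar S},a^{\mathcal U}\rangle|\le5|\mathcal U|$. Moreover, $|x|^2\ge\frac12|D_1b'-g^{\mathcal U}|^2-O(|\mathcal U|/\Lambda^2)$. Lemma 1 gives

$$
\mathcal E_0(b,S)\ge\mathcal E_0(b^{\bar S},\bar S)+\sum_{I\in\mathcal U}(E_I-11+T/48)-O(w/K).
$$

Extend $\bar S$ to an assignment $\tilde S$ by making all tiles of $\mathcal U$ positive. By (C.6), this raises $\mathcal E_0$ by at most $\sum_{\mathcal U}(E_I+5)+O(w/K)$. The sums $\sum h_eS_e$ and $\sum h_e\tilde S_e$ differ by at most $30|\mathcal U|$. Thus

$$
\mathcal E(b,S)\ge\mathcal E(b^{\tilde S},\tilde S)+(T/48-46)|\mathcal U|-O(w/K).
$$

Since $T\ge2400$, the result follows from (C.8). □

## D Realization by Sensor Data

### D.1 Double Wells from Steps

Write $W=W_P$, $W_\infty=-\log(1-P)$ and $A=\log K$, and put

$$
\Psi(z)=\big(W_\infty-W(Az)\big)/A^2\ge0 .
$$

Call a quantity **negligible** if it is $O(e^{-cA^2})$ for some $c>0$. Such a quantity is smaller than every negative power of $K$. For $z$ bounded below by a positive constant, $\Psi(z)$ is negligible. Constants may now also depend on the parameters fixed in Theorem 2.

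The sensor data will produce an energy of the form

$$
\mathcal R(z)=\tfrac12|D_2z|^2+\sum_e\Big\{\frac{\nu-\Lambda_e}{A^2}W\big(AD_1z(e)\big)+\frac{\Lambda_e}2\big(D_1z(e)-\bar y_e\big)^2\Big\}, \tag{D.1}
$$

where $z$ is a function on the sites.

**Proposition 3** *For an admissible board and large $K$, one can choose $\nu=\Theta(\Lambda A^2)$, $\Lambda_e=\Theta(\Lambda)$ and $0<\bar y_e=O(1)$ such that*

$$
\min\mathcal R=E_{**}-\alpha+O(w/K),
$$

*with an explicit constant $E_{**}$. The minimum is attained, up to $O(w/K)$, by some $z$ with $\mathcal R(z)=O(Kw\Lambda)$ and $z(q,1)=z(q,K)=Cq$, where $C$ is a constant.*

We need the following tangent bound.

**Lemma 2** *Let $\tau$ range over a compact subinterval of $[1/2,\infty)$. For large $K$ there are continuous functions $z_\tau=\tau+o(1)$ and $F_\tau=(W_\infty+o(1))/(A^2\tau)$ such that, up to a negligible error,*

$$
\Psi(z)\le F_\tau(z_\tau-z)_+\quad\text{for all real }z,
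$$

*with equality at $z=z_\tau-\tau$ and for $z\ge z_\tau$.*

**Proof.** The function $W$ is increasing. It is convex on $(-\infty,0]$, since $W''=(W')^2-xW'$. On this half-line $(W_\infty-W)/W'$ decreases strictly from $\infty$, so it equals $A\tau$ at a unique point $x_\tau$. As $W'$ is comparable to $\varphi$, we have $x_\tau\to-\infty$ and $|x_\tau|=O(\sqrt{\log A})$. Put

$$
z_\tau=\tau+x_\tau/A,\qquad F_\tau=\big(W_\infty-W(x_\tau)\big)/(A^2\tau).
$$

Then $F_\tau(z_\tau-z)$ is the tangent to $\Psi$ at $z_\tau-\tau$, and the inequality holds for $z\le0$ by concavity.

Let $z_*=W(0)/(4W_\infty)$. For $0\le z\le z_*$,

$$
A^2F_\tau(z_\tau-z)\ge W_\infty-W(0)/2-o(1)\ge A^2\Psi(z).
$$

For $z\ge z_*$, which includes $z\ge z_\tau$, the value $\Psi(z)$ is negligible. □

**Proof of Proposition 3.** Put $\nu=\Lambda+2\Lambda/F_1$. For an active edge, the minimum over $S_e$ of its term in (C.4), as a function of $t=D_1b(e)$, is a constant plus

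$$
\tfrac{\Lambda_e}2t^2-\Lambda_e|a_e|\,|t-t_e^0|,\qquad t_e^0=\frac{h_e}{\Lambda_ea_e}. \tag{D.2}
$$

Let $t_e^-$ be the value of $D_1b^S(e)$ for a conflict-free assignment with $S_ea_e<0$. It is $-1+f_e^-/\Lambda$ on a tip and $-|D_1b_I(e)|$ on the core of $I$. We require numbers $\Lambda_e$ and $\tau=\tau_e$ with

$$
(\nu-\Lambda_e)F_\tau=2\Lambda_e|a_e|,\qquad\tau=t_e^0-t_e^-. \tag{D.3}
$$

On tips, $\Lambda_e=\Lambda$ and $\tau=1$ solve (D.3), by (C.7) and the choice of $\nu$.

On a core edge put $\vartheta=|D_1b_I(e)|$, which is at least 1 for large $Q$. Then $\Lambda_e|a_e|=\Lambda_e\vartheta\pm f_I(e)$, with a fixed sign. The first equation in (D.3) is linear in $\Lambda_e$. For $|\tau-\vartheta|\le1/2$, its solution is $(1+o(1))\Lambda/(\tau\vartheta)$ and is continuous in $\tau$. Then $t_e^0=O(1/\Lambda)$, so the second equation has a solution by the intermediate value theorem.

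Next we construct a background configuration. Put $\bar z_e=z_{\tau_e}-t_e^0$ on active edges, and let $C\ge6$ be a constant bounding these numbers. Let $\omega$ vanish on plain edges and solve $C+\Delta_1\omega=\bar z$ on active edges.

This is a separate system on each vertical run of active edges, and the runs have length 1 or $4m$. The restriction of $\Delta_1$ to a run has an inverse with nonnegative entries, so $\omega\le0$ and $\omega=O(1)$. Put $\zeta=Cq+D_1^*\omega$. Then $D_1\zeta=\bar z$ on active edges, and $\bar z_e:=D_1\zeta(e)\ge6$ on plain edges. Finally put

$$
\bar y_e=\bar z_e+|a_e|+\Delta_2\omega(e)/\Lambda_e,
$$

which is positive and bounded for large $K$.

Substitute $z=\zeta+b$ in (D.1). The cross term from $\frac12|D_2z|^2$ is $\langle\Delta_2\omega,D_1b\rangle$. Writing $t_e=D_1b(e)$, we obtain

$$
\mathcal R(\zeta+b)=\text{const}+\tfrac12|D_2b|^2+\sum_e\Big\{\tfrac{\Lambda_e}2t_e^2-\Lambda_e|a_e|t_e-(\nu-\Lambda_e)\Psi(\bar z_e+t_e)\Big\}.
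$$

We compare each summand with (C.4), ignoring negligible errors. Their total is $o(w/K)$.

On a plain edge, the last term vanishes for $t_e\ge-5$. For $t_e<-5$ its size is at most $(2+o(1))\Lambda\le\Lambda(t_e+1)^2/4$. So the summand is at least $U(t_e)$, with equality for $|t_e|\le1$.

On an active edge, Lemma 2 and (D.3) bound the summand below by

$$
\tfrac{\Lambda_e}2t_e^2-\Lambda_e|a_e|\big(t_e+2(t_e^0-t_e)_+\big).
$$

This is (D.2) plus a constant. Equality holds at $t_e=t_e^-$ and for $t_e\ge t_e^0$.

Thus $\mathcal R(\zeta+b)\ge\text{const}+\min_S\mathcal E(b,S)$, with an explicit constant. Now let $b=b^S$ for a conflict-free assignment $S$. Plain edges have $t_e=O(1/\Lambda)$. Active edges have $t_e=t_e^-$ if $S_ea_e<0$, and $t_e=|a_e|+o(1)>t_e^0$ otherwise. All the bounds are therefore equalities, and $S_e$ is the minimizing sign on each active edge.

Proposition 2 and (C.8) now give the minimum. The point $z=\zeta+b^S$, for an optimal conflict-free $S$, has the remaining properties. □

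### D.2 Proof of Theorem 2

**The network.** Take the board of Proposition 1 and put $K=(m+1)(K_0+4)$. Let $N$ be the least integer with

$$
N\ge K^{2+3/m},\qquad N^\gamma\ge T(K_0+4),
$$

and let $w=\lceil N^\gamma\rceil$. Then

$$
N^{\min(\gamma,1/2)}=O\big(K^{1+3/(2m)}\big). \tag{D.4}
$$

Stack $\lfloor w/(T(K_0+4))\rfloor$ copies of the board, each with its border. For the resulting board, satisfiable and unsatisfiable formulas give values of $\alpha$ on opposite sides of a known interval of length $\Omega(w)$. Apply Proposition 3, and put

$$
\beta=\frac N{K\nu},\qquad\sigma=\frac s{\sqrt{1+2s}},\qquad d=\frac1{\sigma^2\beta}.
$$

Since $\nu=O(K^{2/m}\log^2K)$, we have $\beta/K\to\infty$ and $Kd\to0$.

Divide the sensors into $K$ groups, each of size $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$. Place group $k$ at the distance from the resting target that gives delay $(K+1-k)d$. Whatever the attenuations are, choose the noise powers so that all signal-to-noise ratios equal $s$. Then all $x_i$ equal one constant $x_0$, determined by $s$, $p$ and $\kappa_1$.

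**The data.** For $e=(q,k)$, let $\lceil\beta\Lambda_e\rceil$ sensors of group $k$ be received in block $q$, each with the value

$$
Y_i=\lambda_j+v_iA\bar y_e .
$$

Let the others be silent. The fusion center is one of the sensors that are received in every block. All received values exceed their thresholds, so these data are a possible output of the protocol. Also $R=O(\log N)$.

**The likelihood.** After a shift of time, the reports of $e=(q,k)$ observe $G=B(q+kd)-B(q-1+kd)$. Define $z$ by

$$
Az(q,k)=\sigma B(q+kd)+x_0q,
$$

so that $AD_1z(e)=x_0+\sigma G$. Let $X$ be the vector of standardized increments of $B$ between successive points $q+kd$. It has dimension $n'=O(Kw)$, and

$$
Z=(2\pi)^{-n'/2}\int e^{-V(X)}dX,\qquad V=\tfrac12|X|^2+\sum_iu_i .
$$

The potential $V$ has three parts.

- The increments of length $d$ contribute $\frac12\beta A^2|D_2z|^2$.
- The reports contribute $\beta A^2$ times the sum in (D.1). Rounding the numbers of sensors changes each of its nonnegative terms by a factor $1+O(1/(\beta\Lambda))$.
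- The $w$ long increments, from $(q-1,K)$ to $(q,1)$, contribute a nonnegative amount. It is $O(wA^2)$ at the point $z$ of Proposition 3.

Consequently,

$$
\min V=\beta A^2\big(E_{**}-\alpha+O(w/K)\big)+O(KwA^2). \tag{D.5}
$$

Both $\min V$ and $\sup\|\nabla^2V\|$ are polynomial in $N$. A Taylor bound at the minimizer gives $-\log Z\le\min V+O(n'\log N)$. For the reverse inequality, use $V\ge|X|^2/2$ to get

$$
V\ge(1-\vartheta)\min V+\vartheta|X|^2/2,\qquad\vartheta=1/(1+\min V),
$$

and integrate. Thus $-\log Z=\min V+O(Kw\log N)$. Since $\log N=O(A)$ and $\beta/K\to\infty$, (D.5) yields

$$
-\frac{\log Z}{\beta A^2}=E_{**}-\alpha+o(w). \tag{D.6}
$$

**Conclusion.** All numbers in the construction can be computed in polynomial time to accuracy $N^{-C'}$, for any constant $C'$. For (D.3) we use bisection, an approximate root being exact for a slightly changed $h_e$. For large $C'$ these errors, and the rounding of the input, are absorbed in the last term of (D.6).

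By (D.6), a factor 2 approximation of $L(\boldsymbol\theta)$ determines $\alpha$ to within $o(w)$, and so decides satisfiability. This proves NP-hardness.

By (D.4), an algorithm with running time $\exp(O(N^{\min(\gamma,1/2)-\varepsilon}))$ would decide the formula in time

$$
\exp\Big(O\big(K^{(1+3/(2m))(1-2\varepsilon)}\big)\Big),
$$

where we may assume $\varepsilon<\min(\gamma,1/2)$. Since $K=k_0(\log k_0)^{O(1)}$, this is $2^{o(k_0)}$ for a sufficiently large fixed $m$, contrary to rETH.

Finally, the Bayes rule compares $L(\boldsymbol\theta)/L(\boldsymbol 0)$ with a threshold set by the costs. Without a target the reports are independent, so $L(\boldsymbol 0)$ is an explicit product. We can therefore choose a cost ratio, with polynomially many digits, that places the threshold in the middle of the gap given by (D.6). The Bayes decision then also decides satisfiability. □
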